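# Sharp Guarantees for Stochastic Adaptive Gradient Descent Without Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaSGD is the tuning-free step-size rule of Aujol, Bigot and Castera. We determine how its convergence rate depends on the condition number $\kappa$. The factor $\kappa^2$ in the noise term becomes $\log\kappa$, with the exact leading constant, and each of the two exponents in the transient term is brought to its optimal order. We also show that AdaSGD does not converge on all smooth convex problems, and we locate the exact threshold, which involves the golden ratio. Two safeguards restore almost sure convergence with no Lipschitz or growth condition.

## 1 Introduction

This paper concerns the minimization of an expectation,
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E[f_\xi(x)],\tag{1}$$
where each $f_\xi$ is convex and differentiable and $\mathbb E|f_\xi(x)|<\infty$ for all $x$. The set $X^\star$ of minimizers is assumed nonempty. We fix $x^\star\in X^\star$ and write $f^\star=f(x^\star)$ and $s_\xi=\nabla f_\xi(x^\star)$, so that $\mathbb E[s_\xi]=0$.

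### 1.1 Main contributions

Aujol, Bigot and Castera [1] prove a rate for AdaSGD when every $f_\xi$ is strongly convex. They also prove that a Lyapunov sequence converges almost surely, and they leave the general convex case open. We improve both results.

1. **A sharp rate for the unmodified algorithm** (Theorem 3.2). Each of its three dependences on $\kappa$ is matched by a lower bound (Theorem 4.2). It also covers least squares and sums of ridge functions, for which [1] gives no rate.
2. **An exact threshold for convergence of the iterates** (Theorems 3.1 and 4.1), in terms of the proportion of samples that lack curvature.
3. **A safeguarded version for general convex problems** (Theorem 3.3). One gradient moment of order greater than one, at one minimizer, is enough. No algorithm achieves this with order one (Proposition 4.3).

### 1.2 The AdaSGD Step-size

Let $(\xi_k)_{k\ge0}$ be independent copies of $\xi$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$. Fix $\delta\in(0,1/2)$ and set
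$$\alpha=\tfrac12+\delta,\quad \gamma=\tfrac12-\delta,\quad c_k=k^{-\alpha},\quad \nu=\tfrac1{2\sqrt2},\quad \varphi=\tfrac{1+\sqrt5}2 .$$
Starting from $x_0$ and $\lambda_0>0$, AdaSGD computes
$$g_k=\nabla f_{\xi_k}(x_k),\qquad x_{k+1}=x_k-\lambda_kg_k,\qquad \hat L_k=\frac{\|\nabla f_{\xi_k}(x_{k+1})-g_k\|}{\|x_{k+1}-x_k\|}.$$
With $t_k=\nu c_k/\hat L_{k-1}\in(0,\infty]$ and $\theta_k=\lambda_k/\lambda_{k-1}$, the step-sizes are
$$\lambda_1=t_1,\qquad \lambda_k=\min\Big\{t_k,\ \lambda_{k-1}\sqrt{1+b_k\theta_{k-1}}\Big\}\quad(k\ge2).\tag{2}$$
Variant V-II of [1] has $b_k=1$, and V-III has $b_k=1-c_k$. All our results hold for both. (The introduction of [1] prints $c_k=k^{\alpha}$, but its proofs use $k^{-\alpha}$.)

For $\lambda_1$ to be defined, we assume $g_0\ne0$ and $\hat L_0>0$. If $g_k=0$ at a later step, we set $\hat L_k=\hat L_0$. Both $x_k$ and $\lambda_k$ are $\mathcal F_{k-1}$-measurable. We write $r_k=\operatorname{dist}(x_k,X^\star)$.

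### 1.3 The Price of Being Tuning-free

Suppose that each $f_\xi$ is $\mu$-strongly convex and $L$-smooth, let $\kappa=L/\mu$, and let $\sigma$ bound the noise at $x^\star$. Theorem 3.4 of [1] states that V-III satisfies, for $k\ge3$,
$$\mathbb E[r_{k+1}^2]\le 2\exp\Big(8\kappa^2\frac{1-(k-2)^{-2\delta}}{\delta}-\frac{\tau}{16}(k-2)^{\gamma}\Big)\Big(\mathbb E[T_2]+\frac{\sigma^2}{2L^2}\Big)+\frac{16\sigma^2}{\tau\mu^2(k-2)^{\alpha}}.$$
Here $\tau\le1/(2\kappa^2)$, and $T_2$ is an initial Lyapunov value. In the same setting we obtain
$$\mathbb E[r_k^2]\le \exp\Big(\frac{C\kappa^{1/\alpha}}{\log(e\kappa)}-\frac{k^\gamma}{8\kappa}\Big)\Big(\mathbb E[r_1^2]+\frac{\sigma^2}{\mu^2}\Big)+\frac{(\log\kappa+43)\,\sigma^2}{\mu^2k^\alpha},$$
where $C$ depends only on $\delta$. Note that $1/\alpha<2$. The orders compare as follows.

| | Bound in [1] | This paper (optimal) |
|---|---|---|
| Logarithm of the prefactor | $\kappa^2$ | $\kappa^{1/\alpha}/\log\kappa$ |
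| Decay exponent of the transient | $k^\gamma/\kappa^2$ | $k^\gamma/\kappa$ |
| Coefficient of $\sigma^2/(\mu^2k^\alpha)$ | $\kappa^2$ | $\log\kappa$ |

### 1.4 Related work

**Adaptive descent without descent.** Rule (2) adapts the deterministic method of Malitsky and Mishchenko [2], from which its growth condition comes. We know of no analysis of (2) other than [1].

**Parameter-free algorithms.** Other methods attain optimal or nearly optimal rates in their own settings, using bisection [3], distance estimates [4] or adaptive mini-batches [5]. Their analyses do not apply to (2), and we do not claim that AdaSGD is faster than they are.

**Convergence of SGD.** The rate in [1] rests on a recursion of Moulines and Bach [6]. Yang et al. [7] show that untuned SGD cannot avoid an exponential factor. Theorem 4.2(a) shows that AdaSGD suffers from one too, despite its adaptivity. We use the Robbins–Siegmund theorem [8], and one of our lower bounds uses the Poisson-equation method of stochastic approximation [9].

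**Beyond global smoothness.** Asi and Duchi [10] prove almost sure convergence of the stochastic proximal point method under locally bounded second moments. Mai and Johansson [11] prove it for clipped SGD with arbitrarily growing gradients, assuming quadratic growth, uniformly bounded variance and growing mini-batches. Kovalev [12] obtains rates when gradients are controlled by the optimality gap. Theorem 3.3 needs neither proximal steps nor these conditions, but it gives no rate. Its second safeguard is a form of clipping, and inequality (9) is the classical device behind normalized subgradient methods [13]. Proposition 4.3 adapts the rare-contamination argument of [14, 15].

### 1.5 Organisation of the paper

Section 2 establishes pathwise properties of the step-sizes. Section 3 states the convergence results, and Section 4 states the examples that show they are sharp. The remaining proofs are in the appendices.

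## 2 Behavior of the Step-sizes

### 2.1 Previous Results

Rule (2) gives $\min\{t_k,\lambda_{k-1}\}\le\lambda_k\le t_k$. As observed in [1], induction then yields the following bounds.

**Lemma 2.1.** *Let $k\ge1$. If all $\hat L_j\le L$, then $\lambda_k\ge\nu c_k/L$. If all $\hat L_j\ge\mu$, then $\lambda_k\le\nu c_k/\mu$.*

Sharp results also require knowing how fast $\lambda_k$ moves between these bounds.

### 2.2 Growth and Memory

**Lemma 2.2.** *Let $\Theta=\max\{1,\theta_2\}$.*

1. *For $k\ge2$, $\theta_k\le\varphi\,\Theta^{2^{2-k}}$. Hence $\prod_{k\in J}\theta_k\le\Theta^2\varphi^{|J|}$ for every finite $J\subset\{2,3,\dots\}$.*
2. *If $i\ge1$ and $\lambda_k<t_k$ for all $i<k\le i+n$, then $\lambda_{i+n}\ge e^{-2-2nc_i}\varphi^n\lambda_i$.*
3. *Suppose that all $\hat L_j\in[\mu,L]$, and let $m=\lceil4\log\kappa\rceil+9$. For $k\ge m+100$,*
$$\min_{k-m<j\le k}t_j\le\lambda_k\le t_k .$$

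*Proof.* (1) We have $\theta_k\le\sqrt{1+\theta_{k-1}}$, and $\sqrt{1+\varphi y}\le\varphi\sqrt y$ for $y\ge1$. Induction gives the claim.

(2) Put $e_k=(\varphi-\theta_k)_+$. For $i<k\le i+n$ we have $\theta_k\ge1$ and
$$\varphi^2-\theta_k^2\le\varphi-(1-c_k)\theta_{k-1}\le e_{k-1}+\varphi c_i .$$
Thus $e_k\le(e_{k-1}+\varphi c_i)/2$, and these $e_k$ sum to at most $\varphi(1+nc_i)$. We conclude with $\log(\varphi/\theta_k)\le e_k$.

(3) Let $i=k-m$, so that $c_i\le1/10$. If $\lambda_j<t_j$ for all $i<j\le k$, part 2 gives $\lambda_k/\lambda_i\ge e^{m/4-2}>\kappa$, which contradicts Lemma 2.1. So $\lambda_j=t_j$ for some such $j$. From the last such index to $k$, the step-sizes do not decrease. ∎

### 2.3 Steps That Do Not Overshoot

Define
$$D_\xi(x)=f_\xi(x)-f_\xi(x^\star)-\langle s_\xi,x-x^\star\rangle\ge0 .$$
Its mean is $f(x)-f^\star$. Almost surely, $D_\xi$ therefore vanishes on a countable dense subset of $X^\star$, and hence on $X^\star$. It follows that $\nabla f_\xi(z)=s_\xi$ for all $z\in X^\star$.

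We say that step $k$ *overshoots* if $\lambda_k\hat L_k>1/4$. The other steps are stable whatever the global smoothness.

**Lemma 2.3.** *Let $z\in X^\star$, $g=\nabla f_\xi(x)$ and $y=x-\lambda g$. If $\|\nabla f_\xi(y)-g\|\le\|g\|/4$, then*
$$\|y-z\|^2\le\|x-z\|^2-2\lambda\langle s_\xi,x-z\rangle-\tfrac\lambda2D_\xi(x)+\tfrac92\lambda^2\|s_\xi\|^2 .$$
*In particular, $\|y-z\|\le\|x-z\|+3\lambda\|s_\xi\|$.*

*Proof.* Convexity and $D_\xi(y)\ge0$ give
$$D_\xi(x)\ge\lambda\langle\nabla f_\xi(y)-s_\xi,g\rangle\ge\lambda\big(\tfrac34\|g\|^2-\|s_\xi\|\|g\|\big)\ge\lambda\big(\tfrac23\|g\|^2-3\|s_\xi\|^2\big).$$
Also $\langle g-s_\xi,x-z\rangle\ge D_\xi(x)$. Insert both bounds in the expansion of $\|x-\lambda g-z\|^2$. ∎

## 3 Convergence Analysis

**Assumption 1.** Each $\nabla f_\xi$ is $L$-Lipschitz, and $\mathbb E\|s_\xi\|^2<\infty$.

We call a function $h$ *$\mu$-curved*, for $\mu>0$, if
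$$\|\nabla h(x-t\nabla h(x))-\nabla h(x)\|\ge\mu t\|\nabla h(x)\|\quad\text{for all }x\text{ and }t>0 .$$
A $\mu$-strongly convex function is $\mu$-curved. A ridge function $G(\langle w,\cdot\rangle)$, with $G$ $\mu_0$-strongly convex and $w\neq0$, is $\mu_0\|w\|^2$-curved.

**Assumption 2.** Assumption 1 holds, $\|s_\xi\|\le\sigma$ almost surely, and each $f_\xi$ is $\mu$-curved with $\mu\le L$. Moreover $\langle\nabla f(x),x-z\rangle\ge\mu\|x-z\|^2$ whenever $z$ is the projection of $x$ onto $X^\star$.

This covers the three cases of [1]: strongly convex samples, least squares, and sums of ridge functions. In the last two, $f$ is strongly convex on the span of the vectors $w$ and invariant along its orthogonal complement. The almost sure bound on $s_\xi$ is also assumed in [1], whose $\sigma_k^2$ contains the $\mathcal F_{k-1}$-measurable term $\|s_{\xi_{k-1}}\|^2$.

We apply the Lipschitz inequality only to iterates and minimizers. The results therefore also cover locally smooth finite sums whose iterates stay in a fixed bounded set.

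### 3.1 Almost sure convergence

**Theorem 3.1.** *Consider AdaSGD under Assumption 1.*

1. *Almost surely on the event $\{\sum_k\lambda_k^2<\infty\}$, the iterates converge to a point of $X^\star$.*
2. *This event has probability one if, for some $\mu>0$, $f_\xi$ is $\mu$-curved with probability at least $1-p$, where*
$$p<\varphi^{-1/\alpha}.$$

Theorem 3.2 of [1] concludes only that a Lyapunov sequence has a limit, and the three cases treated there all have $p=0$. Here a proportion $p$ of the samples can be arbitrary smooth convex functions. The threshold increases from about $0.382$ to about $0.618$ as $\delta$ ranges over $(0,1/2)$.

### 3.2 Convergence rates in expectation

**Theorem 3.2.** *Consider AdaSGD under Assumption 2, with $\kappa=L/\mu$, and let $\varepsilon\in(0,1]$. There is a constant $C$, depending only on $\delta$ and $\varepsilon$, such that for all $k\ge1$,*
$$\mathbb E[r_k^2]\le\exp\Big(\frac{C\kappa^{1/\alpha}}{\log(e\kappa)}-\frac{\varepsilon k^\gamma}{8\kappa}\Big)\Big(\mathbb E[r_1^2]+\frac{\sigma^2}{\mu^2}\Big)+\frac{1+\varepsilon}{2\sqrt2}\Big(\log\kappa+\frac{60}\varepsilon\Big)\frac{\sigma^2}{\mu^2k^\alpha}.$$

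The bound of Section 1.3 is the case $\varepsilon=1$. The initial step-size enters only through $r_1$.

The proof has two ingredients. First, an overshoot divides the step-size by a power of $k$, and recovery is only geometric, so overshoots are sparse. Second, we use a Lyapunov function whose slope is at most $1/\kappa$ wherever noise dominates the drift. This cancels the ratio $\kappa$ between the two bounds of Lemma 2.1.

### 3.3 General convex problems

Fix any $\Lambda\ge1$ and $\rho>0$, and put $\rho_k=\rho k^{-\delta}$. *Safeguarded AdaSGD* changes each iteration $k\ge1$ in two ways.

- The value given by (2) is projected onto $[1/(\Lambda k),\Lambda c_k]$ to give $\lambda_k$.
- The quantity $\hat L_k$ is measured between $x_k$ and the trial point $x_k-\lambda_kg_k$. If the step overshoots and $\lambda_k\|g_k\|>\rho_k$, we set $x_{k+1}=x_k-\rho_kg_k/\|g_k\|$. Otherwise $x_{k+1}$ is the trial point.

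An iteration still uses one sample and two gradient evaluations.

**Theorem 3.3.** *For problem (1), the iterates of safeguarded AdaSGD converge almost surely to a point of $X^\star$ under either of the following conditions:*

- *(a) $\mathbb E\|\nabla f_\xi(x)\|^2<\infty$ for each $x$;*
- *(b) $\delta\ge1/4$ and $\mathbb E\|s_\xi\|^{1/(2\delta)}<\infty$.*

Assumptions 1 and 2 are not needed here. Condition (a) holds for every finite sum. Condition (b) concerns a single point, and its exponent tends to $1$ as $\delta\to1/2$.

## 4 Worst-case Examples

Theorems 4.1 and 4.2 concern the unmodified rule (2), with any fixed $\lambda_0\le1/4$.

**Failure of convergence.** The threshold of Theorem 3.1 is exact, and local smoothness cannot replace Assumption 1.

**Theorem 4.1.**

- *(a) For every $p\in[\varphi^{-1/\alpha},1)$, there is a problem on $\mathbb R$ satisfying Assumption 1, with $f$ strongly convex and $f_\xi$ $1$-curved with probability $1-p$, on which almost surely $r_k>1$ infinitely often.*
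- *(b) There is an average of two strongly convex $C^2$ functions on $\mathbb R$, with a common minimizer, for which $\mathbb P(|x_k|\to\infty)\to1$ as $|x_0|\to\infty$.*

**Optimality of the rate.** Let $\mathcal C_\kappa$ be the class of finite sums of $1$-strongly convex, $\kappa$-smooth functions, each given with a starting point.

**Theorem 4.2.**

- *(a) There is $c=c(\delta)>0$ with the following property. For all large $\kappa$, some problem in $\mathcal C_\kappa$ with $\sigma=0$ satisfies, at some $k\le\kappa^{1/\alpha}$,*
$$\mathbb E[r_k^2]\ge\exp\big(c\,\kappa^{1/\alpha}/\log\kappa\big)\,\mathbb E[r_1^2]>0 .$$
- *(b) For $\kappa\ge2$, some problem in $\mathcal C_\kappa$ with $\sigma=0$ satisfies*
$$\liminf_{k\to\infty} k^{-\gamma}\log\mathbb E[r_k^2]\ge-\frac{40}{\gamma\kappa}.$$
- *(c) Let $\mathcal N(\kappa)=\limsup_{k}\sup k^\alpha\mathbb E[r_k^2]$, where the supremum is over problems in $\mathcal C_\kappa$ with $\sigma\le1$ and $r_0\le1$. Then*
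$$\mathcal N(\kappa)\sim\frac{\log\kappa}{2\sqrt2}\qquad(\kappa\to\infty).$$

The three parts use different problems. They show that each dependence in Theorem 3.2 is optimal separately, and we do not claim that one problem attains all three.

**Necessity of a moment above one.** The exponent in Theorem 3.3(b) cannot be lowered to $1$ by any method.

**Proposition 4.3.** *Consider any algorithm whose iterate $x_k$ is a measurable function of $f_{\xi_0},\dots,f_{\xi_{k-1}}$ and an independent random seed. There is a problem (1) on $\mathbb R$, with $1$-smooth samples and $\mathbb E|s_\xi|<\infty$, on which it fails to converge almost surely to a minimizer.*

## 5 Conclusion

In the worst case, the noise term of AdaSGD grows only logarithmically with the condition number, while its transient can be exponentially large. Its convergence is guaranteed exactly up to a golden-ratio proportion of samples without curvature. Two safeguards remove both this restriction and the need for smoothness. It remains open whether the largest prefactor and the slowest decay can occur on the same problem.

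## A Square-summability and Convergence of the Iterates

**Theorem A.1** (Robbins–Siegmund [8]). *Let $V_k,A_k,B_k,U_k$ be nonnegative and $\mathcal F_{k-1}$-measurable, with*
$$\mathbb E_{k-1}[V_{k+1}]\le(1+A_k)V_k+B_k-U_k .$$
*Almost surely on $\{\sum_k(A_k+B_k)<\infty\}$, the sequence $V_k$ has a finite limit and $\sum_kU_k<\infty$.*

We also use the following standard fact.

**Lemma A.2.** *Suppose that, almost surely on some event, $\liminf f(x_k)=f^\star$. Suppose also that, for each $z\in X^\star$, $\|x_k-z\|$ converges almost surely on that event. Then $x_k$ converges to a point of $X^\star$ almost surely on that event.*

*Proof.* The distances converge simultaneously for a countable dense subset of $X^\star$, and hence for all $z\in X^\star$. The sequence is bounded, so it has a cluster point in $X^\star$. The distance to that point must tend to zero. ∎

**Proof of Theorem 3.1.** (1) For $z\in X^\star$ we have $\|g_k\|\le\|s_{\xi_k}\|+L\|x_k-z\|$. Hence
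$$\mathbb E_{k-1}\|x_{k+1}-z\|^2\le(1+2L^2\lambda_k^2)\|x_k-z\|^2+2\lambda_k^2\,\mathbb E\|s_\xi\|^2-2\lambda_k(f(x_k)-f^\star).$$
Lemma 2.1 gives $\sum\lambda_k=\infty$. Theorem A.1 and Lemma A.2 now apply.

(2) Let $\ell_k\le k-1$ be the length of the final run of samples that are not $\mu$-curved among $\xi_1,\dots,\xi_{k-1}$. Then $\mathbb P(\ell_k\ge\ell)\le p^\ell$.

For $i=k-\ell_k\geq 1$ we have $\hat L_{i-1}\ge\mu':=\min\{\mu,\hat L_0\}$ and $c_i\le(1+\ell_k)c_k$. Lemma 2.2(1) gives
$$\lambda_k\le\frac{\nu\Theta^2}{\mu'}\,c_kY_k,\qquad Y_k=(1+\ell_k)\varphi^{\ell_k}.$$
Choose $q\in(1/\alpha,2]$ with $p\varphi^q<1$. Then $\sup_k\mathbb E[Y_k^q]<\infty$ and $\sum c_k^q<\infty$. Therefore $\sum\lambda_k^q<\infty$ almost surely, and so $\sum\lambda_k^2<\infty$. ∎

## B Proof of the Convergence Rate

We prove Theorem 3.2. Dividing each $f_\xi$ by $\mu$ and multiplying $\lambda_0$ by $\mu$ leaves the iterates unchanged, so we take $\mu=1$ and $L=\kappa$. We may assume $\sigma>0$, since $\sigma$ is only an upper bound and can then be sent to zero. We have
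$$\nu c_k/\kappa\le\lambda_k\le\nu c_k,\qquad\|g_k\|\le\sigma+\kappa r_k,\qquad\Theta\le\kappa .$$
Write $H=\kappa^{1/\alpha}/\log(e\kappa)$. Constants $C$ depend only on $\delta$ and $\varepsilon$.

### B.1 Counting the Overshoots

**Lemma B.1.** *Almost surely, $r_k\le e^{CH}(r_1+3\sigma k)$ for all $k\ge1$.*

*Proof.* If step $j\ge1$ does not overshoot, Lemma 2.3 gives $r_{j+1}\le r_j+3\sigma$. If it overshoots, then $\lambda_j\kappa>1/4$, so
$$1<1+\lambda_j\kappa\le5\lambda_j\kappa\le2\kappa c_j .$$
In that case $j<K:=(2\kappa)^{1/\alpha}$ and $r_{j+1}\le(K/j)^\alpha r_j+\sigma$.

Let $N(t)$ count the overshoots with index in $[1,t]$. Then $r_k\le\Pi\,(r_1+3\sigma k)$, where
$$\log\Pi=\alpha\sum_{j\text{ overshoots}}\log\frac Kj=\alpha\int_1^K\frac{N(t)}t\,dt.\tag{3}$$

After an overshoot at step $j$, rule (2) forces $\theta_{j+1}\le4\nu c_{j+1}\le\sqrt{2/(j+1)}$. Apply Lemma 2.2(1) to the other ratios. With $N=N(n)\le n$, this gives
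$$\frac1{\kappa(n+1)}\le\frac{\lambda_{n+1}}{\lambda_1}=\prod_{j=1}^n\theta_{j+1}\le\kappa^2\varphi^n\Big(\frac{2^N}{N!}\Big)^{1/2}.$$
Hence $N\log N\le C(n+\log\kappa)$. Treating $N\le\sqrt{e+n}$ and $N>\sqrt{e+n}$ separately, we obtain
$$N(n)\le \frac{C(n+\log\kappa)}{\log(e+n)} .$$
By (3), $\log\Pi\le CK/\log(e+K)+C\log\kappa\log K\le CH$. ∎

### B.2 Decay of the Lyapunov Sequence

Set
$$\eta=\frac\varepsilon{20},\qquad A=\log\kappa+\frac{30}\varepsilon,\qquad v_k=(1+\varepsilon)\nu c_k\sigma^2,\qquad u_k=\frac{r_k^2}{v_k}.$$
Let $\Psi(u)=e^{u-A}$ for $u\le A$, and $\Psi(u)=1+u-A$ for $u\ge A$. The function $\Psi$ is increasing, and $\log\Psi'$ is $1$-Lipschitz. For $u\ge0$ and $\zeta\in\mathbb R$, we therefore have
$$\Psi(u+\zeta)\le\Psi(u)+\Psi'(u)(e^\zeta-1),\qquad u-A\le\Psi(u)\le(1+u)\Psi'(u)\le1+u.\tag{4}$$

Let $k_1$ be the least integer such that $k_1^\gamma\ge\kappa/(\nu\eta)$ and $k_1^\alpha\ge36\kappa^2(1+2A)/\eta^2$. For $k\ge k_1$,
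$$1/k\le\eta\lambda_k,\qquad36\lambda_k\kappa^2(1+2A)\le\eta^2.\tag{5}$$

**Lemma B.2.** *For $k\ge k_1$,*
$$\mathbb E_{k-1}[\Psi(u_{k+1})]\le(1-4\eta\lambda_k)\Psi(u_k)+6\lambda_k/\kappa .$$

*Proof.* Write $u=u_k$ and $\lambda=\lambda_k$, and let $z$ be the projection of $x_k$ onto $X^\star$. By (5), $q=v_k/v_{k+1}$ lies in $[1,1+\eta\lambda]$. We have $u_{k+1}\le u+\zeta$, where
$$\zeta=\Big[(q-1)u+\frac{q\lambda^2\|g_k\|^2}{v_k}\Big]-\frac{2q\lambda\langle g_k,x_k-z\rangle}{v_k}.$$
Since $\lambda\sigma^2/v_k\le1/(1+\varepsilon)$ and $4\lambda\kappa^2\le\eta$, the bracket lies in $[0,\,4\lambda+2\eta\lambda u]$. The remaining term has conditional mean at most $-2\lambda u$, by Assumption 2. Its absolute value is at most $2(1+\eta)\sqrt{\lambda u/(1+\varepsilon)}+4\lambda\kappa u$. Therefore
$$\mathbb E_{k-1}[\zeta]\le\lambda\big(4-2(1-\eta)u\big),\qquad|\zeta|\le2(1+\eta)\sqrt{\frac{\lambda u}{1+\varepsilon}}+6\lambda\kappa(1+u).\tag{6}$$
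We claim that
$$\mathbb E_{k-1}[\Psi(u+\zeta)]\le\Psi(u)+\lambda\Psi'(u)\big(6-8\eta(1+u)\big).\tag{7}$$

*Case $u>2A$.* By (5) and (6), $|\zeta|\le(3\sqrt\lambda+12\lambda\kappa)u\le u/2$. Both $u$ and $u+\zeta$ lie in the affine part of $\Psi$, so (7) follows from the first bound in (6).

*Case $u\le2A$.* By (5), $6\lambda\kappa(1+u)\le\eta\sqrt{\lambda(1+u)}$. Hence
$$|\zeta|\le2(1+2\eta)\sqrt{\frac{\lambda(1+u)}{1+\varepsilon}}\le\eta .$$
Using $e^{5\eta}\le1+\varepsilon/2$, we get
$$e^\zeta-1-\zeta\le\tfrac12e^\eta\zeta^2\le\frac{2e^{5\eta}}{1+\varepsilon}\lambda(1+u)\le(2-10\eta)\lambda(1+u).$$
Together with (4) and (6), this proves (7).

Finally, $6-4\eta(1+u)$ is positive only when $u<30/\varepsilon$, and there $\Psi'(u)\le1/\kappa$. Thus
$$\Psi'(u)\big(6-4\eta(1+u)\big)\le6/\kappa .$$
By (4), the remaining part $-4\eta(1+u)\Psi'(u)$ is at most $-4\eta\Psi(u)$. ∎

**Proof of Theorem 3.2.** Put $\pi_k=4\eta\nu c_k/\kappa$. Lemmas 2.1 and B.2 give, for $k\ge k_1$,
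$$\mathbb E[\Psi(u_{k+1})]\le(1-\pi_k)\,\mathbb E[\Psi(u_k)]+\frac{30}{\varepsilon}\,\pi_k .$$
Moreover $\sum_{j=k_1}^{k-1}\pi_j\ge\varepsilon(k^\gamma-k_1^\gamma)/(8\kappa)$. Iterating, and using (4) and $v_k\le v_{k_1}\le\sigma^2$, we obtain
$$\mathbb E[r_k^2]\le v_k\Big(A+\frac{30}\varepsilon\Big)+\exp\Big(-\frac{\varepsilon(k^\gamma-k_1^\gamma)}{8\kappa}\Big)\big(\sigma^2+\mathbb E[r_{k_1}^2]\big).\tag{8}$$
Since $2\gamma<1$, the definition of $k_1$ gives
$$k_1^\gamma/\kappa\le C+C\kappa^{-1}\big(\kappa^2\log(e\kappa)\big)^{\gamma/\alpha}\le CH,\qquad\log k_1\le CH .$$
By Lemma B.1, $\mathbb E[r_k^2]\le e^{CH}(\mathbb E[r_1^2]+\sigma^2)$ for all $k\le k_1$. After enlarging $C$, this proves the theorem for $k\le k_1$. Inserting it in (8) proves the theorem for $k\ge k_1$. ∎

## C The General Convex Case

We prove Theorem 3.3. Fix $z\in X^\star$ and let $\omega_\xi(t)=\max_{\|y-z\|\le t}D_\xi(y)$. By convexity, $\omega_\xi(t)$ is at most the sum of $D_\xi$ over the vertices of a cube containing this ball, so it is integrable. Under (a) it is square-integrable, because $D_\xi(y)\le\langle\nabla f_\xi(y)-s_\xi,y-x^\star\rangle$.

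Consider step $k$ and drop the indices $k$ and $\xi_k$. Write the new iterate as $x^+=x-\lambda'g$, with $\lambda'\le\lambda$. Put $r=\|x-z\|$ and $a=\langle g-s,x-z\rangle\ge D(x)$.

Maximizing $D(y)\ge\langle g-s,y-x\rangle$ over $\|y-z\|\le4\rho$ gives
$$a\ge4\rho(\|g\|-M),\qquad M:=1+\|s\|+\frac{\omega(4\rho)}{4\rho}.\tag{9}$$
The variable $M$ depends only on the sample. Call the sample *regular* if $M\le G_k:=\rho\sqrt k/(2\Lambda)$. In that case $2\lambda M\le\rho_k$.

**One step.** Define
$$\Xi=\|x^+-z\|^2-r^2+2\lambda\langle s,x-z\rangle=2(\lambda-\lambda')\langle s,x-z\rangle-2\lambda'a+\lambda'^2\|g\|^2 .$$
We claim that a regular sample satisfies
$$\Xi\le-\tfrac\lambda2D(x)\mathbf 1_{\{\lambda'=\lambda\}}+\tfrac92\lambda^2M^2+\frac{\lambda^2\|s\|^2r^2}{3\rho\rho_k}.\tag{10}$$

- If the step does not overshoot, this follows from Lemma 2.3.
- If $\|g\|<2M$, then $\lambda'=\lambda$ and $\Xi\le-2\lambda a+4\lambda^2M^2$.
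- Otherwise $\lambda'\|g\|\le\rho_k\le\rho$, and $a\ge2\rho\|g\|$ by (9). Hence $\lambda'^2\|g\|^2\le\lambda'a/2$. If $\lambda'=\lambda$, then $\Xi\le-\frac32\lambda a$. If $\lambda'<\lambda$, then $\lambda'a\ge2\rho\rho_k$, so
$$\Xi\le2\lambda\|s\|r-3\rho\rho_k\le\frac{\lambda^2\|s\|^2r^2}{3\rho\rho_k}.$$

Every sample, regular or not, satisfies
$$\|x^+-z\|^2\le(r+3\lambda\|s\|)^2+\rho_k^2.\tag{11}$$
This follows from Lemma 2.3 if the step does not overshoot, and from $a\ge0$ and $\lambda'\|g\|\le\rho_k$ if it does.

**Summation.** Let $W_k=\sqrt{1+\|x_k-z\|^2}$. For regular samples, we combine (10) with
$$W_{k+1}\le W_k+\frac{\|x^+-z\|^2-r^2}{2W_k}.$$
For the others, (11) gives $W_{k+1}\le W_k+3\lambda\|s\|+\rho_k^2$. Since $\mathbb E[s;M\le G_k]=-\mathbb E[s;M>G_k]$, we obtain
$$\mathbb E_{k-1}[W_{k+1}]\le(1+A_k)W_k+B_k-U_k,$$
where
$$A_k=\frac{\Lambda^2c_k^2}{\rho\rho_k}\mathbb E\big[\|s\|^2;M\le G_k\big],\qquad U_k=\frac{\lambda_k}{4W_k}\mathbb E_{k-1}\big[D(x_k);M\le G_k,\ \lambda'=\lambda\big],$$
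$$B_k=3\Lambda^2c_k^2\,\mathbb E\big[M^2;M\le G_k\big]+\mathbb E\big[4\Lambda c_k\|s\|+\rho_k^2;M>G_k\big].$$
The condition $M\le G_k$ means $k\ge(2\Lambda M/\rho)^2$. Summing over $k$ inside the expectations, and using $\|s\|\le M$, gives
$$\sum_k(A_k+B_k)\le C_{\delta,\Lambda,\rho}\,\mathbb E\big[\|s\|M^{2\gamma}+M^{4\gamma}\big].$$
Under (a), this is finite because $M\in L^2$. Under (b), it is finite by Hölder's inequality, because $M\in L^1$, $2\delta+2\gamma=1$ and $4\gamma\le1$. By Theorem A.1, almost surely $\|x_k-z\|$ converges and $\sum U_k<\infty$.

**Identifying the limit.** Fix an integer $R$ and work on the event $\{\sup_k\|x_k-z\|\le R\}$. Let $M'=M+\omega(R+1)$, which is integrable. By convexity, $\|g\|\le M'$ and $D(x_k)\le M'$.

If $M'\le G_k$, the sample is regular and $\lambda'=\lambda$. The expectation in $U_k$ is therefore at least
$$f(x_k)-f^\star-\mathbb E[M';M'>G_k],$$
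and the last term tends to zero. Since $\sum\lambda_k=\infty$, we get $\liminf f(x_k)=f^\star$. Lemma A.2 concludes the proof. ∎

## D Details on the Examples

Throughout, $\psi(x)=\frac12(|x|-1)_+^2$.

### D.1 Proof of Theorem 4.1

**(a)** Sample $f_1(x)=x+\psi(x)$ with probability $p$, and $f_2(x)=\frac12x^2-\frac p{1-p}x$ otherwise. Start at $x_0=-3$. Both functions are $1$-smooth and bounded below, and $f=p\psi+\frac{1-p}2x^2$ is minimized at $0$. For rational $p$, this is a finite sum.

For large $n$, let $\ell=\lceil\log_\varphi(1000n^\alpha)\rceil$. For $n\le i<2n-\ell$, let $E_i$ be the event that step $i$ samples $f_2$ and the next $\ell$ steps sample $f_1$.

Since $p\ge\varphi^{-1/\alpha}$, we have $p^\ell\ge p\,1000^{-1/\alpha}/n$. So $S=\sum_i\mathbb P(E_i)$ is bounded away from zero. Any two of the $E_i$ are disjoint or independent, so the second-moment inequality gives $\mathbb P(\bigcup_iE_i)\ge S/(1+S)$. These unions are independent along $n=2^j$. By the Borel–Cantelli lemma, infinitely many occur almost surely.

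Suppose that $E_i$ occurs and that $|x_k|\le1$ for $i<k\le i+\ell+1$. Then $g_k=1$ and $\hat L_k=0$ for $i<k\le i+\ell$. For large $n$, Lemmas 2.1 and 2.2(2) give
$$|x_{i+\ell+1}-x_{i+\ell}|=\lambda_{i+\ell}\ge e^{-3}\varphi^{\ell-1}\nu(2n)^{-\alpha}>2,$$
which is a contradiction.

**(b)** Take $f_\pm(x)=\frac12x^2+\frac14(\pm x)_+^4$ with equal probabilities, and put $Y_k=\lambda_kx_k^2$. Here $\lambda_k\le\nu$ for all $k$. At $x_k\ne0$, two cases are equally likely.

- *The quartic term is inactive.* Then $x_{k+1}=(1-\lambda_k)x_k$, $\hat L_k=1$ and $\lambda_{k+1}\ge\lambda_k/2$. Hence $Y_{k+1}\ge Y_k/5$.
- *The quartic term is active.* Suppose $Y_k\ge40(k+1)$. Then $x_{k+1}=(1-\lambda_k-Y_k)x_k$ has the opposite sign, and $|x_{k+1}|\ge\frac34Y_k|x_k|$. Also $\hat L_k\le1+1/\lambda_k\le2/\lambda_k$, so $\lambda_{k+1}\ge\nu\lambda_k/(2k+2)$. Hence $Y_{k+1}\ge Y_k^3/(11(k+1))\ge125Y_k$.

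Let $S_k$ be the associated random walk, with equally likely steps $-1$ and $3$. On the event that $Y_05^{S_k}\ge40(k+1)$ for all $k$, induction gives $Y_k\ge Y_05^{S_k}$, and so $|x_k|\to\infty$. Since $S_k/k\to1$ almost surely, the probability of this event tends to one as $Y_0\to\infty$. ∎

### D.2 Proof of Theorem 4.2

Let $m$ be as in Lemma 2.2(3).

**(a) The prefactor.** Sample $\kappa x^2/2$ ("steep") with probability $1/m$, and $x^2/2$ ("mild") otherwise. Start at $x_0=1$, so that $\mathbb E[x_1^2]>0$. Put
$$n=\lfloor(\nu\kappa/9)^{1/\alpha}\rfloor,\qquad J=\Big\lfloor\frac{n-100}{2m}\Big\rfloor,\qquad k=100+2mJ .$$
Split the indices $100,\dots,k-1$ into $J$ blocks of length $2m$. Consider the event that steps $1,\dots,99$ are mild and that each block contains exactly one steep step, located in its second half. This event is independent of $x_1$. Its probability is at least $2^{-99}16^{-J}$, because $(1-1/m)^{2m-1}\ge1/16$.

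Work on this event, with $x_1\neq0$. A steep step $j$ follows $m$ mild ones, so $\lambda_j=\nu c_j$ by Lemma 2.2(3). It multiplies $x^2$ by $(\nu\kappa c_j-1)^2\ge64$. A mild step $j$ multiplies $x^2$ by at least $(1-\nu c_j)^2\ge e^{-c_j}$. Therefore
$$\mathbb E[x_k^2]\ge2^{-99}\,4^J\,e^{-n^\gamma/\gamma}\,\mathbb E[x_1^2].$$
The claim follows because $J$ is of order $\kappa^{1/\alpha}/\log\kappa$ and $n^\gamma=o(J)$.

**(b) The decay.** On $\mathbb R^2$, start at $x_0=(1,0)$ and sample with equal probabilities
$$f_\pm(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\langle w_\pm,x\rangle^2,\qquad w_\pm=\big(\pm\kappa^{-1/2},\sqrt{1-1/\kappa}\big).$$
For every $x$, one of the two signs satisfies $|\langle w_\pm,x\rangle|\ge\kappa^{-1/2}\|x\|$. For that sign, the component of the gradient along $w_\pm$ is at least as large as its orthogonal component, so $\hat L_k\ge\kappa/\sqrt2$. This also holds if $x_k=0$, because both signs qualify at $x_0$. That sign therefore gives $\lambda_{k+1}\le c_{k+1}/(2\kappa)$.

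For either sign, Lemma 2.2(1) gives $\lambda_{k+1}\le1.7\lambda_k$ beyond a deterministic index. Let $Z_k=\exp(8\sum_{1\le j<k}\lambda_j+80\lambda_k)$. For large $k$,
$$\mathbb E_{k-1}[Z_{k+1}]\le Z_k\,e^{40c_{k+1}/\kappa}\,e^{-72\lambda_k}\,\frac{1+e^{136\lambda_k}}2\le Z_k\,e^{40c_{k+1}/\kappa},$$
because $\lambda_k\le\nu c_k\to0$. Hence $\mathbb E[Z_k]\le C_{\kappa,\delta}\exp(40k^\gamma/(\gamma\kappa))$.

The Hessian of $f$ is diagonal, with first entry $h=2-1/\kappa$. Let $y_k$ be the first coordinate of $x_k$. Then $y_k\prod_{1\le j<k}(1-h\lambda_j)^{-1}$ is a martingale, and it starts at $y_1=1-h\lambda_0\ge1/2$. Since $(1-h\lambda_j)^{-2}\le e^{8\lambda_j}$, the Cauchy–Schwarz inequality gives $1/4\le\mathbb E[y_k^2]\,\mathbb E[Z_k]$. This proves (b).

**(c) The noise term.** Theorem 3.2 gives $\mathcal N(\kappa)\le(\nu+o(1))\log\kappa$. For the lower bound, we place high curvature away from the minimizer. The step-size is small there, so the iterates linger.

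*The profile.* Fix $\varepsilon\in(0,1)$ and let $R=\sqrt{(1-\varepsilon)\log\kappa}$. Let $F$ be the odd $C^1$ function whose derivative equals $1$ on $[0,R+1]$, equals $\kappa$ on $[R+1+1/\kappa,\infty)$, and is affine in between. Let $\chi:\mathbb R\to[0,1]$ be even and continuous, equal to $1$ on $[0,R]$ and to $0$ beyond $R+1$. Put
$$\beta=1/F',\qquad w=F'^2e^{-F^2},\qquad\bar\chi=\frac{\int_0^\infty\chi w}{\int_0^\infty w}.$$
The numerator is at most $1$, and the denominator is at least $\kappa\int_{R+2}^\infty e^{-u^2}du$. Hence $\bar\chi\le e^{(R+3)^2}/\kappa$, which tends to zero as $\kappa\to\infty$.

Define an even function $h$ by $h(0)=0$ and $h'(y)=2e^{F(y)^2}\int_0^y(\chi-\bar\chi)w$. Differentiation gives
$$\tfrac12\beta^2h''-\beta Fh'=\chi-\bar\chi.\tag{12}$$
For large $y$,
$$h'(y)=2\bar\chi\kappa\,e^{F(y)^2}\int_{F(y)}^\infty e^{-u^2}du .$$
So $Fh'\to\bar\chi\kappa$ at infinity, and $h''\to0$ by (12). In particular, $h'$, $Fh'$ and $h''$ are bounded, and $h''$ is uniformly continuous.

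*The problem.* For large $n$, let $\tau=\nu c_n$ and define $f$ by $f'(x)=\sqrt\tau F(x/\sqrt\tau)$. Take $f_\xi(x)=f(x)+\xi x$, with $\xi=\pm1$ equally likely, and $x_0=0$. This problem is in $\mathcal C_\kappa$, with $\sigma=1$ and $x^\star=0$. With $y_k=x_k/\sqrt\tau$ and $\beta_k=\lambda_k/\tau$,
$$\Delta_k:=y_{k+1}-y_k=-\tau\beta_kF(y_k)-\sqrt\tau\,\beta_k\xi_k .$$
Let $N=\lceil n^{(1+\alpha)/2}\rceil$, so that $N=o(n)$ and $N\tau\to\infty$. The estimates below hold as $n\to\infty$ with $\kappa$ fixed, uniformly in $k$.

For $n-m\le k\le n+N$, Theorem 3.2 gives $\mathbb E[y_k^2]=O(1)$. Also $\beta_k=O(1)$, so $\Delta_k^2=O(\tau+\tau^2y_k^2)$.

*The step-sizes.* The value $\hat L_j$ is the average of $F'$ between $y_j$ and $y_{j+1}$, unless $g_j=0$. That exception requires $|F(y_j)|=\tau^{-1/2}$, so it has probability $O(\tau)$.

Let $n\le k<n+N$. Since $F'$ is Lipschitz and $c_j/c_n\to1$, we have $t_j/\tau-\beta(y_k)\to0$ in probability for $k-m<j\le k$. Lemma 2.2(3) and boundedness then give
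$$\mathbb E|\beta_k-\beta(y_k)|=o(1).$$

*Averaging.* Expand $h(y_k+\Delta_k)$ to second order. The remainder is at most $\Delta_k^2$ times the modulus of continuity of $h''$ at $|\Delta_k|$. This modulus is bounded and vanishes at zero, so the remainder has mean $o(\tau)$. Moreover,
$$\mathbb E_{k-1}[\Delta_k]=-\tau\beta_kF(y_k),\qquad\mathbb E_{k-1}[\Delta_k^2]=\tau\beta_k^2+O(\tau^2y_k^2).$$
With (12), this gives
$$\mathbb E[h(y_{k+1})]-\mathbb E[h(y_k)]=\tau\big(\mathbb E[\chi(y_k)]-\bar\chi+o(1)\big).$$
Sum over $n\le k<n+N$. The left side sums to $O(1)$, because $h$ is Lipschitz. Since $N\tau\to\infty$, some $k$ in this range satisfies
$$\mathbb P(|y_k|\le R)\le\mathbb E[\chi(y_k)]\le\bar\chi+o(1).$$
For that $k$, we have $k^\alpha\mathbb E[x_k^2]\ge\nu R^2(1-\bar\chi-o(1))$. Thus $\mathcal N(\kappa)\ge\nu(1-\varepsilon)(1-\bar\chi)\log\kappa$. Let $\kappa\to\infty$, and then $\varepsilon\to0$. ∎

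### D.3 Proof of Proposition 4.3

Take $f_\xi(x)=\xi x+\psi(x)$. A minimizer exists for every integrable law of $\xi$. It lies below $-1$ if $\mathbb E[\xi]>0$, and above $1$ if $\mathbb E[\xi]<0$. Suppose that the algorithm succeeds for all these laws.

We construct laws $P_j$ with mean $(-2)^{-j}$, starting from the point mass $P_1$ at $-1/2$. Given $P_j$, choose $k_j>k_{j-1}$ (with $k_0=0$) so that, under $P_j$, the event $\{(-1)^jx_{k_j}<-1\}$ has probability above $0.9$. Put $\epsilon_j=2^{-j}/(10k_j)$. Let $P_{j+1}$ be $(1-\epsilon_j)P_j$ plus a mass $\epsilon_j$ at the point $y_j$ that gives the required mean.

We have $\epsilon_j|y_j|\le2^{1-j}$, so the first absolute moments stay bounded. The laws $P_j$ therefore converge in total variation to an integrable law $P$, and the distance from $P_j$ to $P$ is at most $1/(10k_j)$.

The iterate $x_{k_j}$ uses only $k_j$ samples. So under $P$, each of the events above has probability more than $0.8$. For every $j$, we then have $|x_{k_j}-x_{k_{j+1}}|>2$ with probability more than $0.6$. This contradicts convergence under $P$. ∎
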